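# The Optimal Trade-off between Sketch Size and Number of Iterations for Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching-based solvers for regularized least squares set their sketch size by the effective dimension $d_e$. We determine how large the sketch has to be, over all solvers. A solver may multiply by the data matrix and its transpose once per round. It may also take $M$ further linear measurements of the matrix, of any form and chosen adaptively. Suppose that at most $k$ singular values exceed the regularization level, and that $k$ is large compared with the condition number. For $M$ between $k^2$ and $kd_e$, we prove that the optimal number of rounds is $\sqrt{kd_e/M}$ up to logarithmic factors, unless the plain conjugate gradient method is faster. The critical sketch size for fast convergence is therefore $kd_e$. No solver avoids the dependence on the effective dimension, but the $d_e^2$ measurements of two-sided embeddings are not needed. The lower bound rests on a log-determinant recursion which shows that many small singular values can conceal a few large ones from every adaptive sketch.

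## 1. Introduction

Given $A\in\mathbb R^{n\times d}$ with $n\ge d$, a vector $b\in\mathbb R^d$ and $\nu>0$, we study the quadratic program
$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\ \tfrac12\langle x,Hx\rangle-b^\top x,\qquad H=A^\top A+\nu^2I .
$$
A sketching-based solver compresses $A$, builds a preconditioner from the compressed data, and then iterates with exact gradients [18, 20]. The amount of compression is usually set by the effective dimension $d_e=\operatorname{tr}(A^\top AH^{-1})$.

Lacotte and Pilanci [14] analyzed the preconditioned conjugate gradient method (PCG) with preconditioner $H_S=A^\top S^\top SA+\nu^2I$. It converges at a fixed linear rate once the Gaussian embedding $S$ has order $d_e$ rows, and they showed how to find a suitable number of rows during the iteration. Their work starts from the premise that the sketch has to grow with $d_e$. Their optimality result, however, only compares methods that use $H_S$. It does not exclude a different sketch, or a different use of it, that needs much less.

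There are reasons to doubt the premise. Let $k$ be the number of singular values of $A$ above $\nu$. Only these slow down the conjugate gradient method (CG), and removing them leaves a well-conditioned problem [9]. We always have $k\le 2d_e$, but a long tail of small singular values makes $d_e$ arbitrarily larger than $k$. The adaptive sketch sizes observed in [14] are often far below $d_e$. Negative shifts and spectral filters have also been used to work with fewer than $d_e$ rows [16, 23].

Known lower bounds do not settle the question. The bounds for solving linear systems in [3, 5, 17, 21] concern matrix-vector products. They are expressed through the dimension, the condition number and the number of outlying singular values, and a long tail does not increase them. Kacham and Woodruff [13] allow general adaptive linear measurements, and prove nearly logarithmic round lower bounds for recovering a low-rank matrix. A solver, however, need not recover any singular vector.

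We show that the optimal relation between the number $T$ of rounds and the number $M$ of scalars in the sketch is
$$
T^2M\approx k\,d_e .
$$

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|x\|_H^2=x^\top Hx$. For matrices, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $X^{\otimes2}$ is the operator $Y\mapsto\langle X,Y\rangle X$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$. We set
$$
d_e(\mu)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\mu^2},\qquad d_e=d_e(\nu).
$$
When $\sigma_1\ge\nu$, this is within a factor $2$ of the normalized effective dimension of [14].

For $V\succeq0$ we put $\operatorname{ld}V=\log\det(I+V)$. For a complex matrix, $\operatorname{Im}N=(N-N^*)/2i$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In hypotheses, $c$ is small enough and $C$ is large enough.

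### 1.2. Overview of our Contributions

**The optimal trade-off.** An $(M,T)$-solver runs for $T$ rounds. It receives one product with $A$ and one with $A^\top$ per round, and takes $M$ further linear measurements of $A$ in total (Definition 2.1).

**Theorem 1.1.** *Consider the class of all matrices with $\sigma_1^2\le\kappa\nu^2$, $\sigma_{k+1}\le\nu$ and effective dimension at most $d_e$. Let $T^*(M)$ be the least $T$ for which some $(M,T)$-solver is $\varepsilon$-accurate on this class. Put $L=\log(d_e/\varepsilon)$, and assume $\varepsilon\le c$, $\kappa\ge C$ and $C\kappa^{3/2}L^3\le k\le d_e/2$.*

*(a) If $M\le c\,kd_e/L^2$, then*
$$
T^*(M)\ge c\,\min\Big\{\sqrt\kappa,\ L^{-1}\sqrt{kd_e/M}\Big\}\log(1/\varepsilon).
$$

*(b) If $M\ge Ck^2L$, then*
$$
T^*(M)\le C\,\min\Big\{\sqrt\kappa,\ L^{3/2}\big(1+\sqrt{kd_e/M}\big)\Big\}\log(1/\varepsilon).
$$

*(c) If $M\le ck^2/L^2$, then $T^*(M)\asymp\sqrt\kappa\log(1/\varepsilon)$.*

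Part (a) is our main result. It covers sketches that are refreshed, enlarged or chosen from earlier answers, followed by arbitrary computation. To our knowledge, it is the first lower bound on the number of iterations of general solvers in which the tail of the spectrum enters through $d_e$. Corollary 4.2 gives the threshold $kd_e$ for individual singular value profiles.

**A smaller sketch.** Part (b) runs subspace iteration on a two-sided sketch that is never formed. Both ingredients are known [6, 12], and the point is that their combination is optimal. The table lists the number of measurements used to converge in polylogarithmically many rounds. The counts are in our model and omit logarithmic factors.

| Method | Sketch size $M$ |
|---|---|
| One-sided embedding [14] | $d\,d_e$ |
| Two-level sketched preconditioning [6]; see also [7] | $d_e^2$ |
| Low-rank preconditioner by block iteration on $A$ [9] | $k(n+d)$ |
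| This work, upper and lower bound | $k\,d_e$ |

**Techniques and their sources.** We place a hard $k\times k$ problem between two random subspaces, and add Gaussian noise that is too weak to affect the solution. The noise is the tail of the spectrum. Planted matrices of this kind appear in [13, 22].

The main new step is Proposition 4.3. With noise variance $D$, a measurement carries on average only about $k/D$ units of information on the hard problem, however adaptive the solver is. Its proof uses the self-normalization argument of Lai and Wei [15].

Proposition 4.4 then shows that an observer with fewer than $ck^2$ units of information converges no faster than CG. Its proof uses the matrix Dyson equation [1, 2, 11] and a Gaussian analogue of the density-restoring step in lifting theorems [10].

### 1.3. Open Questions

We count measurements and rounds, and we claim no improvement in running time. The logarithmic factors are not optimized. Some lower bound on $k$ is needed in Theorem 1.1, because CG solves the problem in $O(k+\log(1/\varepsilon))$ iterations, but the exponent $3/2$ is probably not the best one.

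For an individual profile, our two bounds on the sketch size needed for about $\mu/\nu$ rounds can differ by a factor $(\mu/\nu)^2$, besides logarithms. This happens when many singular values lie between $\nu$ and $\mu$. We do not close that gap.

## 2. Preliminaries

### 2.1. Sketching-based Solvers

**Definition 2.1.** An *$(M,T)$-solver* is given $b$, $\nu$ and the dimensions of $A$. It may use randomness and unlimited computation. In each of $T\ge1$ rounds it chooses vectors $u,v$ and a list of matrices $X$, as functions of the earlier answers. It then receives $A^\top u$, $Av$ and the numbers $\langle X,A\rangle$. The lists contain at most $M$ matrices in total.

The solver is *$\varepsilon$-accurate* on a class if, for every $A$ in the class and every $b$, its output satisfies $\|\hat x-x^*\|_H^2\le\varepsilon\|x^*\|_H^2$ with probability at least $1/2$. It may depend on the class.

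A gradient takes two rounds. A sketch $SA$ with $m$ rows takes $md$ measurements.

### 2.2. Log-determinants

The function $\operatorname{ld}$ is increasing, concave and subadditive on positive semidefinite matrices. It satisfies
$$
\operatorname{tr}\big(I-(I+V)^{-1}\big)\le\operatorname{ld}V\le\operatorname{tr}V,\qquad \operatorname{ld}(FF^\top)=\operatorname{ld}(F^\top F).
$$

**Lemma 2.2.** *Let $V,N\succeq0$ and $R\succeq I$.*

1. *$\operatorname{ld}(R^{1/2}VR^{1/2})\le\log\det R+\operatorname{ld}V$.*
2. *$\operatorname{ld}(F^\top NF)\le\operatorname{ld}N+\operatorname{ld}(F^\top F)$.*
3. *If $F-F'$ has rank at most $r$, then $\operatorname{ld}(FF^\top)\le\operatorname{ld}(F'F'^\top)+r\log(1+\|F\|^2)$.*

### 2.3. Gaussian Matrices

A $k\times k$ *GOE matrix* is a symmetric matrix $B$ with independent centered Gaussian entries on and above the diagonal, and $\mathbb EB_{ij}^2=(1+\delta_{ij})/k$. Besides Gaussian concentration for Lipschitz functions, we use the following facts.

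**(G1)** The singular values of a $p\times k$ standard Gaussian matrix, $p\ge k$, are within $2\sqrt k$ of $\sqrt p$ with probability at least $1-2e^{-k/2}$. A GOE matrix has norm at most $3$ with probability at least $1-2e^{-k/4}$ [4].

**(G2)** Let $S$ have $m\ge C(d_e(\mu)+1)$ rows and independent $\mathcal N(0,1/m)$ entries. With probability at least $0.99$, the matrix $A^\top S^\top SA+\mu^2I$ lies between $\frac12$ and $\frac32$ times $A^\top A+\mu^2I$ [14, Theorem 5.2].

**(G3)** Let $F$ be $m\times m$ with $4\le2k\le m$, and let $\Omega$ be an $m\times 2k$ standard Gaussian matrix. Let $Q$ be an orthonormal basis of the range of $(F^\top F)^qF^\top\Omega$, where $q=\lceil\log m\rceil$. Then $\mathbb E\|F(I-QQ^\top)\|\le C\sigma_{k+1}(F)$ [12, Corollary 10.10].

**(G4)** Let $F$ be a smooth function of a standard Gaussian vector, with values in $\mathbb C^{k\times k}$, $k\ge2$. Suppose that $\sum_a(\partial_aF)^*\partial_aF$ and $\sum_a\partial_aF(\partial_aF)^*$ have norm at most $s^2$ everywhere. Then $(\mathbb E\|F-\mathbb EF\|^4)^{1/4}\le Cs\sqrt{\log k}$. This is the Maurey–Pisier inequality [19, Theorem 2.2] followed by the bound for matrix Gaussian series [24, Theorem 4.1.1].

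**(G5)** Let $g$ be a standard Gaussian vector. Suppose that we observe some linear functionals of $g$ exactly, and also numbers $\langle a_i,g\rangle+\xi_i$ with fresh standard Gaussian noise. All choices may depend on earlier answers. Let $\mathcal U$ be the common kernel of the exact functionals. By Bayes' formula, $g$ is conditionally Gaussian. Its covariance vanishes on $\mathcal U^\perp$, and on $\mathcal U$ it is the inverse of the compression of $I+\sum_ia_i^{\otimes2}$.

### 2.4. Proof of Lemma 2.2

The first claim follows from $I+R^{1/2}VR^{1/2}\preceq R^{1/2}(I+V)R^{1/2}$. For the second, put $R=I+N$. Then $\operatorname{ld}(F^\top NF)\le\operatorname{ld}(R^{1/2}FF^\top R^{1/2})$, and the first claim applies. The third follows from $\sigma_{j+r}(F)\le\sigma_j(F')$. ∎

## 3. A Solver with Sketch Size $kd_e$

The solver preconditions at a level $\mu\ge\nu$. The use of the Woodbury identity with a second sketch follows [6]. The difference is that we access the second sketch only through blocks of $2k$ vectors. The matrix $\widehat K$ below is a regularized Nyström approximation, as in [8].

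**Algorithm 3.1.** The parameters are $k$, $\mu$, $\kappa$ and a bound $d_\mu$ on $d_e(\mu)$.

1. Put $m=\lceil Cd_\mu\rceil$. Draw Gaussian embeddings $S\in\mathbb R^{m\times n}$ and $S'\in\mathbb R^{m\times d}$. Define $A_1=SA$ and $A_2=SAS'^\top$, without forming them.
2. Compute $Q$ as in (G3) for $F=A_2$. Form $\widehat K=A_2QQ^\top A_2^\top+\mu^2I$.
3. Let $\widetilde K$ be the linear map that performs $\lceil C\log(2\kappa)\rceil$ Richardson steps, preconditioned by $\widehat K$, for a system with matrix $K=A_1A_1^\top+\mu^2I$.
4. Run PCG on $Hx=b$ from $0$, with inverse preconditioner $\mathcal P=\mu^{-2}(I-A_1^\top\widetilde KA_1)$.

**Theorem 3.2.** *Let $\mu\ge\nu$, $2\le k\le d_\mu$, $\kappa\ge1$ and $\varepsilon\le1/2$. Algorithm 3.1 is $\varepsilon$-accurate on the matrices with $\sigma_1^2\le\kappa\nu^2$, $\sigma_{k+1}\le\mu$ and $d_e(\mu)\le d_\mu$, with*
$$
M\le Ckd_\mu\log d_\mu,\qquad T\le C\Big(\log d_\mu+\frac\mu\nu\log(2\kappa)\log\frac1\varepsilon\Big).
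$$

### 3.1. Proof of Theorem 3.2

Put $H_\mu=A^\top A+\mu^2I$ and $H_1=A_1^\top A_1+\mu^2I$. Each of the four probabilistic statements below fails with probability at most $0.01$.

By (G2), $\frac12H_\mu\preceq H_1\preceq\frac32H_\mu$, and so $\sigma_{k+1}(A_1)^2\le2\mu^2$. The effective dimension of $A_1$ at level $\mu$ is then at most $2\|SAH_\mu^{-1/2}\|_F^2$. By Markov's inequality, this is at most $200d_\mu$.

Next, (G2) applied to $A_1^\top$ gives $\frac12K\preceq A_2A_2^\top+\mu^2I\preceq\frac32K$, and so $\sigma_{k+1}(A_2)\le2\mu$. By (G3) and Markov's inequality, $\|A_2(I-QQ^\top)\|\le C\mu$. Hence $\frac23\widehat K\preceq K\preceq C_1\widehat K$ for an absolute constant $C_1$.

With $r$ steps of size $1/C_1$ from zero, Richardson's method satisfies
$$
K^{1/2}\widetilde KK^{1/2}=I-\big(I-K^{1/2}\widehat K^{-1}K^{1/2}/C_1\big)^r .
$$
For our choice of $r$, this gives $0\preceq K^{-1}-\widetilde K\preceq K^{-1}/(3\kappa)$.

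The Woodbury identity reads $H_1^{-1}=\mu^{-2}(I-A_1^\top K^{-1}A_1)$. We have $A_1^\top K^{-1}A_1\preceq I$ and $\|H_1\|\le3\kappa\mu^2$, so $H_1^{-1}\preceq\mathcal P\preceq2H_1^{-1}$. Since $H\preceq H_\mu\preceq(\mu/\nu)^2H$, PCG needs $O((\mu/\nu)\log(1/\varepsilon))$ iterations.

Each iteration uses $O(\log(2\kappa))$ products with $A$ and $A^\top$, and no other measurement. Step 2 takes $O(\log m)$ rounds with at most $2km$ measurements each. ∎

## 4. Lower Bounds for All Sketching-based Solvers

For a profile $s_1\ge\dots\ge s_d\ge0$, let $\mathcal A(s)$ be the set of $n\times d$ matrices with $\sigma_j\le s_j$ for all $j$.

**Theorem 4.1.** *Let $\varepsilon\le c$, $\mu\ge C\nu$ and $k\le p\le d$, and put $L=\log(p/\varepsilon)$. Assume $s_k\ge\mu$ and $k\ge C(L\mu/\nu)^3$. If an $(M,T)$-solver is $\varepsilon$-accurate on $\mathcal A(s)$ and*
$$
M\le\frac{c\,k}{L^2}\Big(k+\frac{p\min\{s_p^2,\varepsilon\nu^2\}}{\mu^2}\Big),
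$$
*then $T\ge c\,(\mu/\nu)\log(1/\varepsilon)$.*

**Corollary 4.2.** *Fix a small absolute constant $\varepsilon$. Let $s$ be any profile, with effective dimension $d_e$. Let $\mu\ge C\nu$, and assume that $k=\#\{j:s_j\ge\mu\}$ is at least $C(\mu/\nu)^3\log^3d$.*

1. *Every $\varepsilon$-accurate solver on $\mathcal A(s)$ with $M\le c\,kd_e(\nu/\mu)^2/\log^3d$ has $T\ge c\mu/\nu$.*
2. *Some $\varepsilon$-accurate solver on $\mathcal A(s)$ has $M\le Ckd_e\log d$ and $T\le C(\log d+(\mu/\nu)\log(s_1/\nu))$.*

When $s_1/\nu$ is polynomial in $d$ and $\mu/\nu$ is polylogarithmic, both bounds on $M$ equal $kd_e$ up to logarithmic factors.

The hard instance is a multiple of
$$
Y=\Gamma_1B\Gamma_2^\top+\sqrt D\,\Xi . \tag{4.1}
$$
Here $B$ is a symmetric $k\times k$ matrix, and $\Gamma_1,\Gamma_2\in\mathbb R^{p\times k}$ and $\Xi\in\mathbb R^{p\times p}$ are independent standard Gaussian matrices.

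Run a solver on $Y$, and regard each entry of a matrix-vector product as one more measurement. Let $X_1,X_2,\dots$ be obtained from all its measurement matrices by Gram–Schmidt orthonormalization. The answers are equivalent to
$$
y_i=\langle\Gamma_1^\top X_i\Gamma_2,B\rangle+\sqrt D\,\xi_i . \tag{4.2}
$$
By orthonormality, $\xi_i=\langle X_i,\Xi\rangle$ is standard Gaussian and independent of $B,\Gamma_1,\Gamma_2$ and the earlier answers.

An observer who knows $\Gamma_1$ and $\Gamma_2$ therefore sees noisy linear measurements of $B$. The first proposition bounds how much they reveal.

**Proposition 4.3.** *Let $2\le k\le p$ and $D\ge1$, and fix $B$ with $\|B\|\le3$. Run an $(M,T)$-solver on $Y$, and let it also know $\Gamma_1e_1$ and $\Gamma_2e_1$. Then*
$$
\mathcal J=\frac2{kD}\sum_i(\Gamma_1^\top X_i\Gamma_2)^{\otimes2}\qquad\text{satisfies}\qquad\mathbb E\operatorname{ld}\mathcal J\le Ck\Big(T+\frac MD\Big)\log^2p .
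$$

The second shows that an observer with little information converges slowly.

**Proposition 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $\eta\le c$, $k\ge2$, $k\eta^3\ge C\sqrt{\log k}$ and $T\le k$. Let $B$ be a GOE matrix, $H_B=B^2+\eta^2I$ and $w^*=H_B^{-1}e_1$.*

*In each of $T$ rounds, an observer chooses matrices $\Theta_i$ from earlier answers and independent randomness. It sees $\langle\Theta_i,B\rangle+\xi_i$, with fresh standard Gaussian noise. It then outputs $w\in\mathbb R^k$. Put $\mathcal J=\frac2k\sum_i\Theta_i^{\otimes2}$. With probability at least $0.95$, either $\operatorname{ld}\mathcal J>c_0k^2$ or*
$$
\|w-w^*\|_{H_B}^2\ge e^{-C(1+\eta T)}\|w^*\|_{H_B}^2 .
$$

We prove these propositions in Sections 5 and 6.

### 4.1. Proofs of Results in Section 4

#### 4.1.1. Proof of Theorem 4.1

We may assume $T\le L\mu/\nu$, and then $T\le ck/L^2$. Let $B$ be a GOE matrix, and put
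$$
\eta=5\nu/\mu,\qquad\gamma=\min\{\sqrt\varepsilon,\ s_p/(3\nu)\},\qquad D=\gamma^2\eta^2p .
$$
The hypothesis gives $M\le ck(k+D)/L^2$. We take $A=(\nu/\eta)A'$, padded with zeros, for a matrix $A'$ defined below. After rescaling, the solver works with $H'=A'^\top A'+\eta^2I$.

*Case $D\ge k$.* Let $A'=Y/p$ and $b=\Gamma_2e_1/\sqrt p$. Let $U_j$ be the orthonormal polar factor of $\Gamma_j$. We have $\sqrt{k/p}\le\gamma\eta$. By (G1), with probability at least $0.95$,
$$
\|B\|\le3,\qquad\|\Gamma_j/\sqrt p-U_j\|\le2\gamma\eta,\qquad\|\sqrt D\,\Xi/p\|\le3\gamma\eta .
$$
On this event, $\sigma_1(A)\le\mu$, $\sigma_{k+1}(A)\le3\gamma\nu\le s_p$ and $\operatorname{rank}A\le p$. Thus $A\in\mathcal A(s)$. Moreover,
$$
\|A'-U_1BU_2^\top\|\le C\sqrt\varepsilon\,\eta,\qquad\|b-U_2e_1\|\le C\sqrt\varepsilon\,\eta. \tag{4.3}
$$
By (4.2), an observer who knows $\Gamma_1,\Gamma_2$ can run the solver with $\Theta_i=\Gamma_1^\top X_i\Gamma_2/\sqrt D$. We have $T+M/D\le ck/L^2$. By Proposition 4.3 and Markov's inequality, the event $\{\|B\|\le3,\ \operatorname{ld}\mathcal J>c_0k^2\}$ has probability at most $0.05$.

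*Case $D<k$.* Let $A'=B+\eta\sqrt{\varepsilon/k}\,\Xi$, where $\Xi$ is now $k\times k$. Let $b=e_1$ and $U_1=U_2=I$. With probability at least $0.95$, we again have $\|B\|\le3$, $A\in\mathcal A(s)$ and (4.3). The solver takes at most $M+2kT$ orthonormal measurements of this block. Hence
$$
\operatorname{ld}\mathcal J\le(M+2kT)\log\big(1+2/(\varepsilon\eta^2)\big)\le c_0k^2 .
$$

*Conclusion.* In both cases the observer outputs $w=U_2^\top\hat x$. Put
$$
H_0=U_2B^2U_2^\top+\eta^2I,\qquad x_0=H_0^{-1}U_2e_1=U_2w^* .
$$
By (4.3), the norms $\|\cdot\|_{H'}$ and $\|\cdot\|_{H_0}$ agree within a factor $1\pm C\sqrt\varepsilon$. Also $\|H_0^{-1/2}(b-U_2e_1)\|\le C\sqrt\varepsilon$, while $\|x_0\|_{H_0}\ge1/4$. Therefore $\|H'^{-1}b-x_0\|_{H_0}\le C\sqrt\varepsilon\|x_0\|_{H_0}$. If the solver succeeds, it follows that
$$
\|w-w^*\|_{H_B}^2\le\|\hat x-x_0\|_{H_0}^2\le C\varepsilon\|w^*\|_{H_B}^2 .
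$$
The norm bounds hold and the solver succeeds with probability at least $0.95/2$. With positive probability, we have in addition $\operatorname{ld}\mathcal J\le c_0k^2$ and the conclusion of Proposition 4.4. Hence $C\varepsilon\ge e^{-C(1+\eta T)}$. For $\varepsilon\le c$, this gives $T\ge c\eta^{-1}\log(1/\varepsilon)$. ∎

#### 4.1.2. Proof of Corollary 4.2

We have
$$
d_e\le\sum_j\min\{1,s_j^2/\nu^2\}\le(1+\log d)\max_p\ p\min\{1,s_p^2/\nu^2\},
$$
and the maximum is attained at some $p\ge k$. Theorem 4.1 with this $p$ gives the first claim. The second is Theorem 3.2 with $d_\mu=2d_e\ge k$. ∎

#### 4.1.3. Proof of Theorem 1.1

Take $n=d=p=\lfloor d_e/(2\varepsilon)\rfloor$. Let $s_j=\sqrt\kappa\,\nu$ for $j\le k$, and $s_j=\sqrt\varepsilon\,\nu$ for $k<j\le p$. The matrices in $\mathcal A(s)$ have effective dimension at most $k+\varepsilon p\le d_e$, so they belong to the class. Also $\log(p/\varepsilon)\le2L$.

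Theorem 4.1 with $\mu/\nu=\min\{\sqrt\kappa,\,cL^{-1}\sqrt{kd_e/M}\}$ gives (a). With $\mu/\nu=\sqrt\kappa$, it gives the lower bound in (c). CG gives $T^*(M)\le C\sqrt\kappa\log(1/\varepsilon)$ for every $M$.

For (b), every matrix in the class has $d_e(\mu)\le k+2d_e\nu^2/\mu^2$. Apply Theorem 3.2 with this value of $d_\mu$ and with $(\mu/\nu)^2=1+Ckd_eL/M$, and use $\log(2\kappa)\le L$. ∎

## 5. Proof of Proposition 4.3

The solver learns about $B$ only when its measurements are aligned with $\Gamma_1$ and $\Gamma_2$. To align them with one factor, it must already have aligned them more strongly with the other. We turn this into a recursion across scales. The use of log-determinants keeps a few very well aligned directions from dominating the count.

Fix the random seed of the solver, and put $\ell=\lceil\log_2p\rceil$. The *transcript* consists of $\Gamma_1e_1$, $\Gamma_2e_1$ and the answers $y_i$. There are at most $p^2$ answers.

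Let $P_1$ be the projection onto the orthogonal complement of all the vectors $u$ queried by the solver. Define $P_2$ in the same way from the vectors $v$. The map $X\mapsto P_1XP_2$ is an orthogonal projection. It annihilates the measurements that come from products, so it has rank at most $M$ on the span of the $X_i$. With $\tilde X_i=P_1X_iP_2$, we therefore have $\sum_i\|\tilde X_i\|_F^2\le M$. Define
$$
N_1=\sum_i\tilde X_i\tilde X_i^\top,\quad N_2=\sum_i\tilde X_i^\top\tilde X_i,\quad V_j=\Gamma_j^\top N_j\Gamma_j,\quad\Psi(h)=\max_{j=1,2}\mathbb E\operatorname{ld}(V_j/h).
$$
The matrices $N_j$ are functions of the transcript, and $\operatorname{tr}N_j\le M$.

Given $\Gamma_2$, the answers are noisy linear measurements of $\Gamma_1$. By (G5), the law of $\Gamma_1$ given $\Gamma_2$ and the transcript is Gaussian, with some mean $\bar\Gamma_1$ and covariance $\Sigma\preceq I$. Define $\bar\Gamma_2$ by exchanging the roles of the two factors.

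**Lemma 5.1.** *For $j=1,2$, $\alpha\ge k/2$ and $\beta>0$,*
$$
\mathbb E\operatorname{ld}(\bar\Gamma_j^\top\bar\Gamma_j/\beta)\le(1+\alpha/\beta)\big(\Psi(D\alpha/9)+CT\ell\big).
$$

**Lemma 5.2.** *We have $\Psi(kD/18)\le C\ell^2(T+M/D)$.*

We first deduce the proposition. Let $\tilde{\mathcal J}$ be defined like $\mathcal J$, with $\tilde X_i$ in place of $X_i$. The matrices $\Gamma_1^\top(X_i-\tilde X_i)\Gamma_2$ lie in a common subspace of dimension at most $2Tk$. Also $\|\mathcal J\|\le2p^2\|\Gamma_1\|_F^2\|\Gamma_2\|_F^2$. Lemma 2.2(3) and Jensen's inequality give
$$
\mathbb E\operatorname{ld}\mathcal J\le\mathbb E\operatorname{ld}\tilde{\mathcal J}+CTk\ell .
$$
Put $R=I+V_2/(kD)$ and $a_i=\tilde X_i\Gamma_2R^{-1/2}/\sqrt D$. Then
$$
\sum_i\|a_i\|_F^2=k\operatorname{tr}(I-R^{-1})\le k\log\det R. \tag{5.1}
$$
Right multiplication by $R$ on $\mathbb R^{k\times k}$ has determinant $(\det R)^k$. By Lemma 2.2(1),
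$$
\operatorname{ld}\tilde{\mathcal J}\le k\log\det R+\operatorname{ld}\mathcal J',\qquad\mathcal J'=\frac2k\sum_i(\Gamma_1^\top a_i)^{\otimes2}.
$$
Condition on $\Gamma_2$ and the transcript. This fixes $R$ and the $a_i$. The conditional mean of $\mathcal J'$ is $\frac2k\sum_i(\bar\Gamma_1^\top a_i)^{\otimes2}$ plus a positive semidefinite operator. Since $\Sigma\preceq I$, the latter has trace at most $2\sum_i\|a_i\|_F^2$. Lemma 2.2(2), applied to left multiplication by $\sqrt{2/k}\,\bar\Gamma_1$, gives
$$
\operatorname{ld}\Big(\frac2k\sum_i(\bar\Gamma_1^\top a_i)^{\otimes2}\Big)\le\sum_i\|a_i\|_F^2+k\operatorname{ld}(2\bar\Gamma_1^\top\bar\Gamma_1/k).
$$
By concavity, subadditivity and (5.1),
$$
\mathbb E\operatorname{ld}\tilde{\mathcal J}\le4k\,\mathbb E\log\det R+k\,\mathbb E\operatorname{ld}(2\bar\Gamma_1^\top\bar\Gamma_1/k).
$$
The first expectation on the right is at most $\Psi(kD/18)$. The second is at most $2\Psi(kD/18)+CT\ell$, by Lemma 5.1 with $\alpha=\beta=k/2$. Lemma 5.2 completes the proof. ∎

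### 5.1. Proof of Lemma 5.1

By symmetry, take $j=1$. Condition on $\Gamma_2$. Reveal first $\Gamma_1e_1$, and then the answers one at a time. Let $\Gamma^{(i)}$ and $\Sigma_i$ be the conditional mean and covariance of $\Gamma_1$ after $i$ steps, with $\Gamma^{(0)}=0$ and $\Sigma_0=I$.

The means form a martingale. By (G5), $\Sigma_i$ is known before step $i$, so the increment $\Delta_i=\Gamma^{(i)}-\Gamma^{(i-1)}$ has conditional covariance $\Sigma_{i-1}-\Sigma_i$. Define
$$
U_i=\sum_{r\le i}\mathbb E[\Delta_r^\top\Delta_r\mid\text{steps before }r],\qquad\phi_i=\operatorname{tr}\big((\alpha I+U_i)^{-1}\Gamma^{(i)\top}\Gamma^{(i)}\big).
$$
The sequence $U_i$ is predictable and increasing. Hence
$$
\mathbb E\phi_i-\mathbb E\phi_{i-1}\le\mathbb E\operatorname{tr}\big((\alpha I+U_i)^{-1}(U_i-U_{i-1})\big)\le\mathbb E\big[\operatorname{ld}(U_i/\alpha)-\operatorname{ld}(U_{i-1}/\alpha)\big],
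$$
where the last step uses concavity. The final values thus satisfy $\mathbb E\phi\le\mathbb E\operatorname{ld}(U/\alpha)$. By monotonicity and concavity,
$$
\operatorname{ld}(\bar\Gamma_1^\top\bar\Gamma_1/\beta)\le\operatorname{ld}(U/\alpha+\bar\Gamma_1^\top\bar\Gamma_1/\beta)\le\operatorname{ld}(U/\alpha)+(\alpha/\beta)\phi .
$$
It remains to show that $\mathbb E\operatorname{ld}(U/\alpha)\le\Psi(D\alpha/9)+CT\ell$.

For a unit vector $f\in\mathbb R^k$, the number $f^\top Uf$ is the trace of $I-\Sigma$ on the subspace $\{gf^\top:g\in\mathbb R^p\}$. The directions $g\in\ker P_1$ contribute at most $T$, since $I-\Sigma\preceq I$. For the other directions we use the following consequence of (G5):
$$
I-\Sigma\preceq\Pi+\frac1D\sum_i(X_i\Gamma_2B')^{\otimes2}.
$$
Here $\Pi$ projects onto the first column and $B'=B(I-e_1e_1^\top)$. Let $F$ be the block row with blocks $\Gamma_2^\top X_i^\top P_1$. We obtain
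$$
U\preceq TI+p\,e_1e_1^\top+B'^\top FF^\top B'/D .
$$
The block row $F'$ with blocks $\Gamma_2^\top\tilde X_i^\top$ satisfies $F'F'^\top=V_2$, and $F-F'$ has rank at most $T$. Since $\|B'\|\le3$, Lemma 2.2(3) gives
$$
\operatorname{ld}(U/\alpha)\le\frac{kT}\alpha+\log\Big(1+\frac p\alpha\Big)+\operatorname{ld}\Big(\frac{9V_2}{D\alpha}\Big)+T\log\Big(1+\frac{9p^2\|\Gamma_2\|_F^2}{D\alpha}\Big).
$$
Take expectations, and use $\alpha\ge k/2$, $D\ge1$ and Jensen's inequality. ∎

### 5.2. Proof of Lemma 5.2

Let $h\ge h_0:=kD/18$, and put $\alpha=18h/D\ge k$ and $\beta=\ell\alpha$. Given $\Gamma_2$ and the transcript, the mean of $V_1$ is at most $\bar\Gamma_1^\top N_1\bar\Gamma_1+MI$ in the semidefinite order. By concavity, subadditivity and Lemma 2.2(2),
$$
\mathbb E\operatorname{ld}(V_1/h)\le\frac{kM}h+\mathbb E\operatorname{ld}(\beta N_1/h)+\mathbb E\operatorname{ld}(\bar\Gamma_1^\top\bar\Gamma_1/\beta).
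$$
The first term is at most $18M/D$. The second is at most $\beta M/h=18\ell M/D$. Lemma 5.1 bounds the third. The same holds for $V_2$, and so
$$
\Psi(h)\le C\ell(T+M/D)+(1+1/\ell)\Psi(2h).
$$
Apply this $\ell$ times, starting at $h_0$. Since $(1+1/\ell)^\ell\le e$, we get
$$
\Psi(h_0)\le C\ell^2(T+M/D)+e\,\Psi(2^\ell h_0).
$$
Finally, $\operatorname{tr}V_j\le M\|\Gamma_j\|_F^2$. Hence $\Psi(2^\ell h_0)\le Mpk/(2^\ell h_0)\le18M/D$. ∎

## 6. Proof of Proposition 4.4

Put $x=(B-i\eta I)^{-1}e_1$. Then
$$
\|w^*\|_{H_B}=\|x\|,\qquad\|w-w^*\|_{H_B}=\|(B+i\eta I)w-x\|. \tag{6.1}
$$
We reveal $B$ on a growing subspace, chosen so that the rest of $B$ keeps almost all its variance. The next lemma shows that each enlargement captures only a small fraction of the part of $x$ outside the subspace.

**Lemma 6.1.** *There is an absolute constant $\delta\in(0,1)$ such that the following holds for $\eta$ and $k$ as in Proposition 4.4. Let $P$ be an orthogonal projection on $\mathbb R^k$ of rank at least $(1-\delta)k$. Let $\bar B$ be symmetric with $\|\bar B\|_F^2\le\delta k$. Let $Z=PZP$ be a centered Gaussian symmetric matrix with*
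$$
\mathbb E|\operatorname{tr}ZN|^2\le\tfrac2k\|N\|_F^2\ \text{ for all }N,\qquad\mathbb EZ^2\succeq(1-\delta)P .
$$
*Put $G=(\bar B+Z-i\eta I)^{-1}$ and $z=PGe_1$.*

1. *We have $\|P(\mathbb EG)P\|\le3$.*
2. *Assume also $\mathbb E\operatorname{tr}\operatorname{Im}G\le300k$. Let $Q\preceq P$ be an orthogonal projection of rank $q\le\delta k$. Put $\theta=\|Qz\|^2/\|z\|^2$, with $\theta=0$ if $z=0$. Then $\mathbb E\theta\le C(\eta+q/k)$ and $\mathbb P(\theta>1/2)\le e^{-ck\eta^2}$.*

We first deduce the proposition, with $c_0=\delta^2/1000$. We may symmetrize the $\Theta_i$, since this does not increase $\operatorname{ld}\mathcal J$. We may also stop the observer before any round that would make $\operatorname{ld}\mathcal J$ exceed $c_0k^2$. So assume that $\operatorname{ld}\mathcal J\le c_0k^2$ always, and fix the observer's own randomness.

*The revealed subspaces.* Let $\mathcal J_j$ be the part of $\mathcal J$ from the first $j$ rounds. For a subspace $W\subseteq\mathbb R^k$, let $\mathcal J_j^W$ be its compression to the symmetric matrices that vanish on $W$. Suppose that we know the answers of these rounds and the restriction of $B$ to $W$. By (G5), $B$ is then its conditional mean plus a centered Gaussian matrix $Z$ that vanishes on $W$. The covariance of $Z$ is $\frac2k\Sigma$, where $\Sigma=(I+\mathcal J_j^W)^{-1}$.

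Start from $W_0=\{0\}$. In round $j$, begin with $W=W_{j-1}$. While some unit vector $v\perp W$ has $\mathbb E\|Zv\|^2<1-\delta$ under this covariance, add $v$ to $W$. Call the result $W_j$. Reveal $B$ on $W_j$ together with the answers of round $j$.

Let $\mathcal F_j$ be all the information after round $j$, and let $P_j$ project onto $W_j^\perp$. The construction of $W_j$ uses only $\mathcal J_j$ and $W_{j-1}$, so $W_j$ is $\mathcal F_{j-1}$-measurable.

Append two rounds without measurements. In the first, add $w$ to $W$ before the loop. In the second, add $Bw$, which is known by then. By (6.1),
$$
\|w-w^*\|_{H_B}\ge\|P_{T+2}x\|. \tag{6.2}
$$

*Their dimension.* Track the potential $\Phi=\operatorname{ld}\mathcal J_j^W\ge0$. Adding a term $a^{\otimes2}$ raises it by $\log(1+\langle a,\Sigma a\rangle)$. Here $\langle a,\Sigma a\rangle$ is the maximum of $2\langle a,N\rangle-\langle N,(I+\mathcal J_j)N\rangle$ over symmetric $N$ vanishing on $W$. It is therefore largest when $W=\{0\}$. Hence the total increase of $\Phi$ is at most $\operatorname{ld}\mathcal J\le c_0k^2$.

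Enlarging $W$ never raises $\Phi$. Suppose that the loop adds $v$ at a time when $\dim W\le\delta k/2$. Let $\mathcal V$ be the span of the matrices $vu^\top+uv^\top$ with $u\perp W$. It has dimension $k-\dim W$. The compression $\Sigma_{\mathcal V}$ of $\Sigma$ has trace at most $k\,\mathbb E\|Zv\|^2<(1-\delta)k$. By the Schur complement formula, $\Phi$ drops by
$$
-\log\det\Sigma_{\mathcal V}\ge\dim\mathcal V-\operatorname{tr}\Sigma_{\mathcal V}\ge\delta k/2 .
$$
The loops therefore add at most $2c_0k/\delta$ vectors in total, and $\dim W_{T+2}\le\delta k/500+2\le\delta k/400$.

*The remaining hypotheses of Lemma 6.1.* The martingale $\bar B_j=\mathbb E[B\mid\mathcal F_j]$ satisfies
$$
\mathbb E\|\bar B_j\|_F^2=\tfrac2k\,\mathbb E\big[\tfrac{k(k+1)}2-\operatorname{tr}\Sigma\big]\le\tfrac2k\,\mathbb E[k\dim W_j+\Phi]\le\delta k/100 .
$$
The nonnegative martingale $\tau_j=\mathbb E[\operatorname{tr}\operatorname{Im}(B-i\eta I)^{-1}\mid\mathcal F_j]$ has mean at most $3k$, by Lemma 6.1(1) with $P=I$ and $\bar B=0$. Let $\mathcal G_j$ be the event $\{\|\bar B_j\|_F^2\le\delta k,\ \tau_j\le300k\}$. By Doob's inequality, all the $\mathcal G_j$ hold with probability at least $0.98$.

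*Conclusion.* Put $Q_j=P_{j-1}-P_j$ and $\theta_j=\|Q_jx\|^2/\|P_{j-1}x\|^2$. On $\mathcal G_{j-1}$, apply Lemma 6.1(2) conditionally on $\mathcal F_{j-1}$. The ranks of the $Q_j$ sum to at most $k$, so
$$
\mathbb E\sum_j\theta_j\mathbf 1_{\mathcal G_{j-1}}\le C(1+\eta T).
$$
The probability that $\theta_j\mathbf 1_{\mathcal G_{j-1}}>1/2$ for some $j$ is at most $(k+2)e^{-ck\eta^2}\le0.01$. By Markov's inequality, with probability at least $0.95$,
$$
\|P_{T+2}x\|^2=\|x\|^2\prod_j(1-\theta_j)\ge\|x\|^2e^{-2\sum_j\theta_j}\ge e^{-C(1+\eta T)}\|x\|^2 .
$$
Together with (6.1) and (6.2), this proves the proposition. ∎

### 6.1. Proof of Lemma 6.1

The constants in this proof do not depend on $\delta$. We choose $\delta$ small, and then choose the constants in the hypotheses on $\eta$ and $k$.

*Step 1: the covariance map.* Write $Z=\sum_ag_aZ_a$, with independent standard Gaussians $g_a$ and real symmetric $Z_a=PZ_aP$. Put $\mathcal S[N]=\sum_aZ_aNZ_a$. The covariance hypothesis and its dual form are
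$$
\sum_a|\operatorname{tr}Z_aN|^2\le\tfrac2k\|N\|_F^2,\qquad\Big\|\sum_at_aZ_a\Big\|_F^2\le\tfrac2k\sum_a|t_a|^2. \tag{6.3}
$$
Applying Cauchy–Schwarz to each term of a singular value decomposition gives
$$
\|\mathcal S[N]\|\le\tfrac2k\|PNP\|_* . \tag{6.4}
$$
There is an independent centered Gaussian matrix $Z'$ such that $Z+Z'$ has the law of $PBP$, with $B$ a GOE matrix. Thus
$$
\mathcal S[N]+\mathbb E[Z'NZ']=\big(\operatorname{tr}(PN)P+PN^\top P\big)/k .
$$
Taking $N=I$ gives $\|\mathbb EZ'^2\|\le\delta+1/k$. Since $\|\mathbb E[Z'NZ']\|\le\|\mathbb EZ'^2\|\|PNP\|$ and $2/k\le\delta$,
$$
\big\|\mathcal S[N]-k^{-1}\operatorname{tr}(PN)P\big\|\le2\delta\|PNP\|. \tag{6.5}
$$
In particular, $\|\mathcal S[I]\|\le2$.

Fix $N$, and let $F$ be $\mathcal S[GN]$ or $\mathcal S[G^*N]$. Then $\partial_aF=-\mathcal S[N'Z_aN'']$, where $\|N'\|\|N''\|\le\|N\|/\eta^2$. For a unit vector $u$, (6.3) gives
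$$
\sum_a\|(\partial_aF)u\|^2=\sum_{j,a}\big|\operatorname{tr}(Z_aN''\mathcal S[ue_j^\top]N')\big|^2\le\frac{2\|N\|^2}{k\eta^4}\sum_j\|\mathcal S[ue_j^\top]\|_F^2,
$$
$$
\sum_j\|\mathcal S[ue_j^\top]\|_F^2=\sum_r\Big\|\sum_a(Z_au)_rZ_a\Big\|_F^2\le\frac2k\,u^*\mathcal S[I]u\le\frac4k .
$$
The adjoint of $\partial_aF$ has the same form. By (G4),
$$
(\mathbb E\|F-\mathbb EF\|^4)^{1/4}\le\zeta\|N\|,\qquad\zeta:=\frac{C\sqrt{\log k}}{k\eta^2}\le\delta\eta. \tag{6.6}
$$

*Step 2: the mean resolvent.* Put $R=\mathbb EG$, $\Delta=\mathcal S[G]-\mathcal S[R]$ and $\Upsilon=\mathbb E[\Delta G]$. Then $\Upsilon=P\Upsilon$ and $\|\Upsilon\|\le\zeta/\eta\le\delta$. Gaussian integration by parts gives $\mathbb E[ZG]=-\mathbb E[\mathcal S[G]G]$. Hence
$$
(\bar B-i\eta I-\mathcal S[R])R=I+\Upsilon. \tag{6.7}
$$
Since $\operatorname{Im}R\succeq0$, the matrix $\hat G=(\bar B-i\eta I-\mathcal S[R])^{-1}$ exists and has norm at most $1/\eta$. It satisfies
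$$
R=\hat G+\hat GP\Upsilon,\qquad\operatorname{Im}\hat G=\hat G(\eta I+\mathcal S[\operatorname{Im}R])\hat G^*. \tag{6.8}
$$

Suppose for the moment that $\|PRP\|\le4$, and put $\omega=\operatorname{tr}(PR)/k$. Let $\tilde P$ project onto the orthogonal complement of $\ker P+\bar B\ker P$. Its rank is at least $(1-2\delta)k$, and $\tilde P\bar B=\tilde P\bar BP$. Therefore
$$
|\operatorname{tr}(\tilde P\bar BR)|\le\|\bar B\|_F\|PRP\|_F\le4\sqrt\delta\,k .
$$
Multiply (6.7) by $\tilde P/k$, take the trace and use (6.5). This gives
$$
|\omega^2+i\eta\omega+1|\le C\sqrt\delta .
$$
For $\eta\le1$, the roots of this polynomial are $ir_+$ and $ir_-$, with $r_+\ge0.6$ and $r_-\le-1$. Since $\operatorname{Im}\omega\ge0$, we get $|\omega-ir_+|\le C\sqrt\delta$. For small $\delta$, (6.5) and (6.8) now yield
$$
\mathcal S[\operatorname{Im}R]\succeq\tfrac12P,\qquad\hat GP\hat G^*\preceq2\operatorname{Im}\hat G. \tag{6.9}
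$$
Hence $\|P\hat GP\|^2\le2\|P\hat GP\|$. It follows that $\|P\hat GP\|\le2$ and $\|PRP\|\le2(1+\delta)\le3$.

The implication from $\|PRP\|\le4$ to $\|PRP\|\le3$ remains valid when $\eta$ is replaced by any $\eta'\in[\eta,1]$. At $\eta'=1$ we have $\|R\|\le1$. By continuity in $\eta'$, the bound $\|PRP\|\le3$ and (6.9) hold at $\eta$. This proves the first claim.

By (6.9), $\|\hat GP\|^2\le2/\eta$. Under the hypothesis of the second claim, (6.8) and (6.9) also give
$$
\|\hat GP\|_F^2\le2\operatorname{tr}\operatorname{Im}\hat G\le600k+2\delta\sqrt k\,\|\hat GP\|_F,
$$
and so $\|\hat GP\|_F^2\le Ck$.

*Step 3: concentration of $z$.* If $z$ vanishes for one value of $Z$, then it vanishes for all values, and there is nothing to prove. Otherwise, we use $\partial_az=-PGZ_az$. By (6.3), both $\log\|z\|$ and $z/\|z\|$ are Lipschitz functions of $(g_a)$ with constant $\sqrt{2/k}/\eta$. Put $\rho=\mathbb E\|z\|^2$. Gaussian concentration gives
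$$
\mathbb E\|z\|^4\le2\rho^2,\qquad\mathbb P(\|z\|^2<\rho/2)\le e^{-ck\eta^2}. \tag{6.10}
$$

*Step 4: the fluctuation of $z$ is spread out.* Put $x=Ge_1$ and $y=x-\mathbb Ex$. We have $x=\hat Ge_1-\hat G(Z+\mathcal S[R])z$. Let $Q'$ be any orthogonal projection, and put $N=Q'\hat GP$. Integration by parts, with $\partial_ay=-GZ_az$, gives
$$
\mathbb E\|Q'y\|^2=-\mathbb E\big[y^*N(Z+\mathcal S[R])z\big]=\mathbb E\big[z^*\mathcal S[G^*N]z\big]+\mathbb E\big[y^*N\Delta z\big].
$$
By (6.8), $\|Q'RP\|_F\le2\|N\|_F$. Hence (6.4) gives $\|\mathcal S[R^*N]\|\le4\|N\|_F^2/k$. By (6.6), (6.10) and Hölder's inequality,
$$
\mathbb E\|Q'y\|^2\le\Big(\frac{4\|N\|_F^2}k+2\zeta\|N\|\Big)\rho+2\zeta\|N\|\big(\rho\,\mathbb E\|Q'y\|^2\big)^{1/2}.
$$
For $Q'=I$, we have $\|N\|_F^2\le Ck$ and $\zeta\|N\|\le1$. For $Q'=Q$, we have $\|N\|\le2$ and $\|N\|_F^2\le4q$. Therefore
$$
\mathbb E\|y\|^2\le C\rho,\qquad\mathbb E\|Qy\|^2\le C(\eta+q/k)\rho. \tag{6.11}
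$$

*Step 5: the mean of $z$ is small.* Put $\bar x=\mathbb Ex$ and $\bar z=P\bar x$. The equation $(\bar B+Z-i\eta I)x=e_1$ gives $\operatorname{Im}(\bar x^*e_1)=-\eta\,\mathbb E\|x\|^2$. Its expectation is $(\bar B-i\eta I)\bar x-\mathbb E[\mathcal S[G]z]=e_1$. Multiply this by $\bar x^*$ and compare imaginary parts:
$$
\eta\,\mathbb E\|y\|^2=\bar z^*\mathcal S[\operatorname{Im}R]\bar z+\operatorname{Im}\big(\bar z^*\mathbb E[\Delta z]\big)\ge\tfrac12\|\bar z\|^2-\zeta\|\bar z\|\sqrt\rho .
$$
With (6.11), this gives $\|\bar z\|^2\le C\eta\rho$.

We conclude that $\mathbb E\|Qz\|^2=\mathbb E\|Qy\|^2+\|Q\bar z\|^2\le C(\eta+q/k)\rho$. By (6.10) and $k\eta^3\ge1$,
$$
\mathbb E\theta\le2\,\mathbb E\|Qz\|^2/\rho+e^{-ck\eta^2}\le C(\eta+q/k).
$$
For small $\delta$ and $\eta$, this is at most $1/16$, so $\mathbb E\sqrt\theta\le1/4$. By Step 3, $\sqrt\theta$ is Lipschitz with constant $\sqrt{2/k}/\eta$. Gaussian concentration gives $\mathbb P(\theta>1/2)\le e^{-ck\eta^2}$. ∎
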